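# The Price of Aligning Neurons with Fixed Anchors instead of Post-hoc Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Model fusion averages the parameters of several networks, so corresponding neurons must occupy the same positions. Post-hoc matching arranges this by comparing the models. Training-time alignment tries to arrange it with anchors fixed in advance and no comparison. This paper determines what the second approach costs at unchanged width.

Consider two layers of $m$ neurons in the unit ball of $\mathbb R^d$ whose best matching has mean distance at most $\delta$, and put $\eta=\min\{1,\delta\sqrt{\ln m}\}$. For large $m$ and $d\ge 21\log_2 m$, the smallest worst-case expected mean squared misalignment achievable with shared random anchors is
$$\Theta\big(\eta\,(1+\ln\min\{m,1/\eta\})\big).$$
The upper bound comes from an explicit reordering rule and holds in every dimension. For two-layer ReLU networks with fixed equal output weights, Gaussian inputs and unit teacher neurons in a hemisphere, the same expression is the minimax loss barrier over all training methods that fit their teachers without communicating. The rule also bounds the fusion error of any number of norm-bounded deep networks on shared probe inputs. As a by-product, we obtain a tight logarithmic lower bound for strongly history-independent storage allocation.

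## I. Introduction

Averaging parameters is the basic operation of model fusion and federated learning [2]. Its main obstacle is permutation symmetry: two networks may learn nearly the same neurons and store them in different orders [3]. The usual remedy is to match neurons after training [4]–[6]. This requires access to the other model, and the matching changes when the partner changes.

Li et al. [1] proposed to align neurons during training instead. Their method, TNA-PFN, freezes a shared random subset of weights, which act as anchors. It lowers barriers in many experiments, but some barrier remains, and the authors argue informally that it cannot be removed entirely. Their theorem concerns networks with random weights. This leaves their motivating question open: **if post-hoc matching can fuse two models well, how well can fixed anchors do?**

We study all choices of anchors at once. The common feature of such methods is that each client orders its neurons using only its own task and randomness chosen independently of the tasks. We find the optimal guarantee under this restriction. It involves two losses, and they multiply. Recognizing a slightly moved neuron among $m$ candidates costs a factor $\sqrt{\ln m}$. Filling every position exactly once costs a further logarithm, because one displaced neuron displaces others.

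The contributions are as follows.

- We give a function-preserving reordering rule for bounded neurons. Its guarantee does not depend on the dimension, and it needs no knowledge of $\delta$ (Theorem III.4).
- We prove that no rule at the same width is better by more than a constant factor, for any $\delta$, when $m$ is large and $d\ge21\log_2m$ (Theorem III.5). The main ingredient is a new second-order inequality for assignments (Lemma B.1).
- We deduce the minimax barrier of lossless training-time methods in a two-layer ReLU teacher model (Theorem IV.2). We also give an upper bound for fusing many norm-bounded deep networks (Theorem V.1).

Section III treats a single layer, Section IV two-layer networks, and Section V federated fusion of deep networks. The proofs are in the Appendix.

## II. Related Works

### A. Model Fusion and Linear Mode Connectivity

Entezari et al. [3] conjectured that permutations account for most barriers between trained networks. Matching algorithms appear in [4]–[6], and Ferbach et al. [7] prove connectivity of wide networks after optimal-transport matching. Sharma et al. [8] distinguish pair-dependent permutations from a single permutation per network that serves all partners. Our rules are of the second kind.

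### B. Symmetry Breaking with Fixed Weights

Besides [1], Lim et al. [9] use fixed weights to remove structural symmetries. Bürgin et al. [10] study when such weights make neurons identifiable, through the norm cost of reassigning features. These works analyze particular mechanisms. We know of no earlier result identifying the best guarantee over all mechanisms.

### C. Works about Transport Embeddings and History-independent Allocation

Random hierarchical partitions are a standard tool for earth mover's distance [11], [12]. We use the ball partitions of [13] after a random projection, as in [14]. Our hard instances use quotients of the cube by codes, an idea from the non-embeddability theorems of Khot and Naor [15]. An embedding or a hash need not produce an ordering of all the points, and this requirement is the source of our second logarithm.

Without geometry, the problem becomes memoryless worker–task assignment, or strongly history-independent allocation. Berger et al. [16] achieve expected cost $O(1+\log\varepsilon^{-1})$ per update at load $1-\varepsilon$, and $O(\log m)$ at full load. Our Lemma A.1 is a min-hash argument of the kind used there. The best lower bound we know, due to Kuszmaul [17], is $\tilde\Omega(\log\varepsilon^{-1})$, where the tilde hides doubly logarithmic factors. Corollary III.7 removes those factors.

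## III. Theory of Training-time Neuron Alignment: a Study of One Layer

### A. Preliminary of Neuron Alignment

A *layer* $X=\{x_1,\dots,x_m\}$ is a multiset of $m\ge2$ points in the Euclidean unit ball of $\mathbb R^d$. A point may record a neuron's weights or its responses on probe inputs. The positions $1,\dots,m$ are called *slots*. The symbols $c,C,m_0$ denote positive absolute constants, and all maps are measurable.

**Definition III.1 (Distances).** The post-hoc distances between two layers are
$$\delta(X,Y)=\min_\pi\frac1m\sum_i|x_i-y_{\pi(i)}|,\qquad \beta(X,Y)=\min_\pi\frac1m\sum_i|x_i-y_{\pi(i)}|^2 .$$
For ordered lists $U,V$, put
$$\operatorname{Mis}(U,V)=\frac1m\sum_j|u_j-v_j|^2,\qquad \operatorname{Far}(U,V)=\frac1m\#\{j:|u_j-v_j|\ge\tfrac12\}.$$
Note that $\delta^2\le\beta\le2\delta$ and $\operatorname{Mis}\ge\operatorname{Far}/4$.

**Definition III.2 (Anchored rule).** An *anchored rule* $A$ uses a random seed, independent of the layer $X$, to output a list $A(X)$ of the neurons of $X$. Two clients may use different rules $A,B$ with a common seed.

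The seed may contain an initialization, a mask, anchor values and each client's private randomness. Computation is unrestricted.

Our rate function is
$$\psi(t)=t\,\big(1+\ln\min\{m,1/t\}\big)\quad(0<t\le1),$$
with $\psi(0)=0$ and $\psi(t)=1$ for $t\ge1$. It is concave and nondecreasing, so $\psi(at)\le\max\{1,a\}\psi(t)$.

### B. Hypothesis and Preliminary Finding

A natural hypothesis is that good anchors align any two sufficiently correlated layers, whatever their width. Random layers already refute it. The following is an application of the hypercontractive argument that Bogdanov and Mossel [18] use for agreement on random bits.

**Proposition III.3.** Let $(g_i,g_i')$, $i\le m$, be independent pairs of standard Gaussian vectors in $\mathbb R^d$, $d\ge2$, with coordinatewise correlation $\rho\in[0,1)$. Put $x_i=g_i/|g_i|$ and $y_i=g_i'/|g_i'|$. For any anchored rules $A,B$, the expected fraction of slots in which $A(X)$ and $B(Y)$ hold neurons of the same index is at most $m^{-(1-\rho)/(1+\rho)}$.

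The tolerable heterogeneity must therefore shrink with the width. We now determine the full dependence.

### C. Neuron Alignment with Hierarchical Anchors

#### 1) Method Formulation

Let $q=\lceil2\ln m\rceil+5$. The seed has three independent parts.

1. A matrix $G\in\mathbb R^{q\times d}$ with independent $N(0,1/q)$ entries.
2. For each $\ell\ge1$, an independent unit-rate Poisson process of anchors in $\mathbb R^q\times[0,\infty)$, where the last coordinate is time. Each point of $\mathbb R^q$ joins the earliest anchor within distance $2^{-\ell}$. This defines a partition $\mathcal P_\ell$ into cells of diameter at most $2^{1-\ell}$.
3. Independent uniform priorities $\xi_v(j,t)\in[0,1]$ for each node $v$, position $j$ and token $t$, as defined next.

A *node* of depth $\ell$ is a sequence $v=(c_1,\dots,c_\ell)$ of cells $c_i\in\mathcal P_i$. The root is the empty sequence. Let $X_v$ consist of the neurons $x\in X$ with $Gx\in c_1\cap\dots\cap c_\ell$.

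> **Algorithm 1: $\operatorname{List}(v)$**
>
> 1. If all neurons in $X_v$ are equal, return them.
> 2. For each child $vc$, create the tokens $(c,1),\dots,(c,|X_{vc}|)$.
> 3. For $j=1,\dots,|X_v|$, give position $j$ the unused token $t$ with the smallest $\xi_v(j,t)$.
> 4. In the position holding $(c,s)$, put the $s$-th entry of $\operatorname{List}(vc)$.

The rule is $A^\star(X)=\operatorname{List}(\text{root})$. It terminates almost surely, since $G$ is almost surely injective on $X$.

Tokens depend only on counts. A change in the order inside one child therefore does not disturb any other child. Unlike TNA-PFN, the rule freezes no weights: each client relabels its own neurons, which preserves its function exactly.

#### 2) Theoretical Analysis

**Theorem III.4 (Upper bound).** For all $m\ge2$, $d\ge1$ and all layers $X,Y$,
$$\mathbb E\operatorname{Mis}\big(A^\star(X),A^\star(Y)\big)\le C\,\psi\big(\delta(X,Y)\sqrt{\ln m}\big).$$

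Call a layer *separated* if its neurons are unit vectors with positive first coordinates and pairwise distances at least $1/2$.

**Theorem III.5 (Lower bound).** Let $m\ge m_0$ and $d\ge21\log_2m$, and let $A,B$ be any anchored rules.

(a) For every $\delta>0$ there are separated layers $X,Y$ with $\delta(X,Y)\le\delta$ and
$$\mathbb E\operatorname{Far}\big(A(X),B(Y)\big)\ge c\,\psi\big(\delta\sqrt{\ln m}\big).$$

(b) For every $\beta>0$ there are separated layers $X,Y$ with $\beta(X,Y)\le\beta$ and
$$\mathbb E\operatorname{Far}\big(A(X),B(Y)\big)\ge c\min\big\{1,\sqrt{\beta\ln m}\big\}.$$

**Remark III.6.** In this range of $m$ and $d$, the minimax expected misalignment has three regimes.

| Post-hoc distance | Order of the optimal misalignment |
|---|---|
| $\delta\sqrt{\ln m}\le1/m$ | $\delta\,(\ln m)^{3/2}$ |
| $1/m\le\delta\sqrt{\ln m}\le1$ | $\delta\sqrt{\ln m}\,\ln\dfrac{e}{\delta\sqrt{\ln m}}$ |
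| $\delta\sqrt{\ln m}\ge1$ | $1$ |

Anchors can guarantee vanishing misalignment exactly when $\delta=o(1/\sqrt{\ln m})$.

The idea behind the second logarithm is as follows. Hide $k$ of the neurons and reveal the others. By counting, about $k$ slots or more have no predictable owner. By symmetry, the owner of such a slot depends on an interaction between two halves of the hidden set. These interactions occur at every dyadic scale $k$, and their costs add. The same argument gives the following.

**Corollary III.7.** Let $m\ge4$ and $0\le r\le m/4$. Suppose that sets of $m$ items from a universe of size at least $m^3$ are stored in $m+r$ slots, with at most one item per slot. If the layout depends only on the set and a random seed, then some replacement of one item moves $\Omega\big(\log(m/\max\{r,1\})\big)$ items in expectation, counting the inserted item.

This matches the upper bound of [16].

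## IV. Training-time Neuron Alignment for Fusion of Two-layer Networks

### A. Preliminary of Linear Mode Connectivity

For $U\in(\mathbb R^d)^m$, let
$$f_U(z)=\frac1m\sum_j\max\{0,\langle u_j,z\rangle\},\qquad z\sim N(0,I_d).$$
A *teacher* is a layer of unit vectors with positive first coordinates. Two clients have teachers $X$ and $Y$, and produce weights $U$ and $V$. Put $U_\alpha=\alpha U+(1-\alpha)V$, and let $\mathcal L(W)=\mathbb E_z|f_W-f_X|$ be the first client's loss. The *output barrier* and the *loss barrier* are
$$Z=\sup_{\alpha\in[0,1]}\mathbb E_z\big|f_{U_\alpha}-\alpha f_U-(1-\alpha)f_V\big|,$$
$$B_{\rm loss}=\sup_{\alpha\in[0,1]}\big\{\mathcal L(U_\alpha)-\alpha\mathcal L(U)-(1-\alpha)\mathcal L(V)\big\}.$$
The first is the Gaussian-input version of the quantity in the theorem of [1]. The second is the barrier of [3].

**Definition IV.1.** A *training-time method* maps a client's target function and a seed, independent of the teachers, to weights in $(\mathbb R^d)^m$. The two clients may use different maps. The method is *lossless* if the weights always represent the target function.

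Any mask, optimizer and amount of data are allowed.

### B. The Minimax Barrier

**Theorem IV.2.** Let $m\ge m_0$, $d\ge21\log_2m$ and $\delta>0$. Then
$$\inf_{\text{lossless methods}}\ \sup_{\text{teachers}:\ \delta(X,Y)\le\delta}\mathbb E\,B_{\rm loss}=\Theta\Big(\psi\big(\delta\sqrt{\ln m}\big)\Big),$$
and the same holds for $Z$. The lower bound for $Z$ also holds for methods that only recover the teacher's neurons, one for one, to within distance $1/16$.

**Remark IV.3.** By (4) in the Appendix, optimal post-hoc matching of the teachers gives $Z=\Theta(\beta(X,Y))$. Among pairs with $\beta(X,Y)\le\beta\le1/\ln m$, Theorems III.4 and III.5(b) place the training-time minimax value of $\mathbb EZ$ between
$$c\sqrt{\beta\ln m}\qquad\text{and}\qquad C\,\psi\big(\sqrt{\beta\ln m}\big).$$
Thus a vanishing barrier can be guaranteed exactly when the post-hoc barrier is $o(1/\ln m)$. In this parametrization, a logarithmic gap remains in the rate.

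**Note.** The lower bounds use the independence of anchors and teachers. They do not apply when a shared pretrained model is already known to be close to both teachers.

## V. Training-time Neuron Alignment for Model Fusion in Federated Learning

Consider $K$ clients whose networks have $L$ hidden layers of width $m$:
$$h^1=W^1z+b^1,\qquad h^{\ell+1}=W^{\ell+1}\sigma(h^\ell)+b^{\ell+1},\qquad f=h^{L+1}\in\mathbb R .$$
The activation $\sigma$ is coordinatewise and 1-Lipschitz. Let $\mu$ be uniform on a shared finite set of unlabeled inputs. Identify each hidden neuron with its preactivation in $L^2(\mu)$, and write $X_k^\ell$ for layer $\ell$ of client $k$.

Each client orders its hidden layers by $A^\star$ and permutes its weights and biases accordingly. The server averages all parameters with fixed weights $\lambda_k\ge0$, $\sum_k\lambda_k=1$, and obtains $\hat f$.

**Theorem V.1.** Assume that:

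- every hidden preactivation has $L^2(\mu)$ norm at most $1$;
- each $W_k^\ell$, $\ell\ge2$, has operator norm at most $\Lambda\ge1$ between root-mean-square norms;
- $\delta(X_k^\ell,X_{k'}^\ell)\le\delta$ for all $k,k',\ell$.

Then
$$\mathbb E\Big\|\hat f-\sum_k\lambda_kf_k\Big\|_{L^2(\mu)}\le C L\Lambda^L\sqrt{\psi\big(\delta\sqrt{\ln m}\big)} .$$

The bound does not depend on $K$, and each client uses one ordering whoever its partners are. We do not claim that this bound is sharp.

## VI. Conclusion

At unchanged width, the best anchors turn a post-hoc distance $\delta$ into a worst-case misalignment of order $\psi(\delta\sqrt{\ln m})$, for wide layers in dimension at least $21\log_2m$. In the two-layer teacher model this is also the optimal loss barrier. It gives a precise form to both the promise and the limitation discussed in [1].

The lower-bound constants are far from optimized, so the result concerns asymptotic order. It does not show that the frozen mask of TNA-PFN attains the optimum. The logarithmic gap in Remark IV.3 and the sharp barrier for deep networks remain open.

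# Appendix

## A. Proof of Theorem III.4

**Lemma A.1.** Run step 3 of Algorithm 1 on token sets $P,Q$ with the same priorities. Put $k=|P\triangle Q|$ and $n=\min\{|P|,|Q|\}$, with $1\le n\le m$. The expected number of positions $j\le n$ that receive different tokens is at most $n\psi(k/n)$.

*Proof.* Let $P_j,Q_j$ be the unused tokens before position $j$ is filled. Consider the token of smallest priority in $P_j\cup Q_j$.

If it lies in both sets, both runs take it, and the symmetric difference is unchanged. Otherwise one run removes an element of the symmetric difference, and the other run's removal enlarges that difference by at most one. Hence $|P_j\triangle Q_j|\le k$ throughout.

The priorities for position $j$ are independent of $P_j,Q_j$, so the runs disagree there with probability at most $\min\{1,k/(n-j+1)\}$. For $1\le k\le n$, these probabilities sum to at most $k+k\ln(n/k)=n\psi(k/n)$. The cases $k=0$ and $k>n$ are immediate. $\square$

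*Proof of the theorem.* Write $\delta=\delta(X,Y)$, which we may assume is positive. Index the neurons so that $x_i\leftrightarrow y_i$ is an optimal matching.

**1) The projection.** Define
$$\delta_G=\frac1m\sum_i|G(x_i-y_i)|,\qquad \kappa=\max\Big\{1,\ \max_{x\in X,\,y\in Y,\,x\ne y}\frac{|x-y|}{|G(x-y)|}\Big\}.$$
Minkowski's inequality gives $\mathbb E\delta_G^2\le\delta^2$. The Chernoff bound $\Pr(\chi_q^2\le q/t^2)\le(\sqrt e/t)^q$ and a union bound over at most $m^2\le e^q$ pairs give
$$\Pr(\kappa>t)\le(e^{3/2}/t)^q\qquad(t\ge1).$$
Since $q\ge5$, it follows that $\mathbb E\kappa^4\le C$.

**2) The partitions.** Let $D,D'$ be the balls of radius $2^{-\ell}$ around $u,u'\in\mathbb R^q$. The earliest anchor in $D\cup D'$ is uniformly located. The points $u,u'$ share a cell exactly when it lies in $D\cap D'$.

Write $V_q$ for the volume of the unit ball. Slicing along $u-u'$ gives $\operatorname{vol}(D\setminus D')\le|u-u'|V_{q-1}2^{-\ell(q-1)}$. Also $V_{q-1}/V_q\le\sqrt{(q+1)/(2\pi)}\le\sqrt q/2$. Therefore
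$$\Pr(\mathcal P_\ell\text{ separates }u,u')\le2^\ell\sqrt q\,|u-u'|.\tag{1}$$

**3) Tracing a slot.** For the analysis, continue the recursion below nodes whose neurons are all equal. This does not change the output.

A slot $j$ then determines a sequence of node–position pairs. It starts at $(\text{root},j)$. From $(v,s)$ it moves to $(vc,s')$, where $(c,s')$ is the token in position $s$ of node $v$. At each depth, distinct slots reach distinct pairs.

Say that a slot *splits at depth $\ell$* if its sequences for $X$ and $Y$ agree through depth $\ell$ and differ at depth $\ell+1$. Its two neurons then belong to a common node of depth $\ell$, so they are at distance at most $2\kappa2^{-\ell}$. For $\ell=0$ this holds because both lie in the unit ball. A slot that never splits holds equal neurons.

For a node $v$, put
$$n_v=\min\{|X_v|,|Y_v|\},\qquad k_v=\sum_c\big||X_{vc}|-|Y_{vc}|\big| .$$
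The two token sets at $v$ have symmetric difference of size $k_v$. Let $K_\ell$ be the sum of $k_v$ over nodes of depth $\ell$.

Condition on $G$ and the partitions. By Lemma A.1, the expected number of slots splitting at depth $\ell$ is at most
$$\sum_{v\text{ of depth }\ell,\ n_v>0}n_v\,\psi(k_v/n_v)\le m\,\psi(K_\ell/m).$$
The inequality uses $\sum_v n_v\le m$, $\psi(0)=0$, concavity and monotonicity.

**4) Summing over depths.** The number $K_\ell$ is at most twice the number of pairs $(Gx_i,Gy_i)$ separated by one of $\mathcal P_1,\dots,\mathcal P_{\ell+1}$. By (1),
$$\mathbb E[K_\ell/m\mid G]\le2^{\ell+3}\sqrt q\,\delta_G .$$
Jensen's inequality now gives
$$\mathbb E[\operatorname{Mis}\mid G]\le4\kappa^2\sum_{\ell\ge0}4^{-\ell}\psi\big(2^{\ell+3}\sqrt q\,\delta_G\big)\le64\,\kappa^2\Big(1+\frac{\delta_G}{\delta}\Big)\psi(\sqrt q\,\delta).$$
Take expectations, and apply Cauchy–Schwarz, step 1 and $q\le C\ln m$. $\square$

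## B. Proof of Theorem III.5

### A second-order inequality for assignments

Let $\Omega$ be a probability space, and let $\theta=(\theta_1,\dots,\theta_N)$ have the product law on $\Omega^N$. Think of $\theta_i$ as a packet of $b$ items with labels $(i,1),\dots,(i,b)$.

An *assignment* gives each of $Nb+r$ slots an owner $o_j(\theta)$. Each label owns exactly one slot, and the other $r$ slots have owner $\varnothing$. The assignment is *symmetric* if, almost surely, permuting the coordinates of $\theta$ only renames the packet indices in the labels accordingly.

Let $\mathbf 1_o$ be the standard basis vector indexed by the owner $o$, and put $F(\theta)=(\mathbf 1_{o_j(\theta)})_j$. We use the orthogonal Efron–Stein decomposition $F=\sum_{S\subseteq[N]}F_S$ [19, Ch. 8]. Each $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Set
$$w_s=\sum_{|S|=s}\mathbb E|F_S|^2 .$$

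**Lemma B.1.** For every symmetric assignment and every $p$ with $\max\{1,r/b\}/N\le p\le1/4$,
$$\sum_sw_s\min\{1,ps\}\ \ge\ \frac{Nb}{384}\;p\log_2\frac1{4p}.$$

*Proof.* Let $k$ be an integer with $\max\{1,r/b\}\le k\le N/2$. Choose disjoint sets $I,J\subseteq[N]$ of size $k$. In steps 1 and 2, condition on the coordinates outside $I\cup J$.

**1) Many slots are undecided.** Call a slot *undecided* if no owner has conditional probability above $1/2$ there. There are three kinds of owner.

- Each of the $(N-2k)b$ labels from outside $I\cup J$ exceeds probability $1/2$ in at most one slot.
- A label $(i,h)$ with $i\in I\cup J$ has probability at most $1/(2k)\le1/2$ in every slot, by symmetry.
- The probabilities of $\varnothing$ sum to $r$, so they exceed $1/2$ in at most $2r$ slots.

Hence at least $2kb-r\ge kb$ slots are undecided.

**2) Each undecided slot has an interaction.** Write its owner as $o(u,v)$, where $u=\theta_I$ and $v=\theta_J$. Primes denote independent copies. Define
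$$D(u,u';v,v')=\mathbf 1_{o(u,v)}-\mathbf 1_{o(u',v)}-\mathbf 1_{o(u,v')}+\mathbf 1_{o(u',v')}.$$

Since the slot is undecided, $\Pr(o(u,v)\ne o(u',v'))\ge1/2$. By symmetry, resampling only $u$ changes the owner with the same probability as resampling only $v$. By the union bound, this probability is at least $1/4$. The events
$$o(u,v'')\ne o(u',v'')\qquad\text{and}\qquad o(u'',v)\ne o(u'',v')$$
are independent, so both occur with probability at least $1/16$.

When both occur, at least one of
$$D(u,u';v,v''),\qquad D(u,u'';v,v'),\qquad D(u,u';v,v')$$
is nonzero. Indeed, if the first two vanish, then $o(u,v)$ differs from both $o(u',v)$ and $o(u,v')$. The third vector then has a positive entry at $o(u,v)$.

The three vectors have the same law, so $\Pr(D\ne0)\ge1/48$. A nonzero integer vector with zero sum has squared norm at least $2$. Thus $\mathbb E|D|^2\ge1/24$.

**3) One scale.** Sum $\mathbb E|D|^2$ over all slots and remove the conditioning. By orthogonality, the result equals $4\sum\mathbb E|F_S|^2$, where the sum runs over the sets $S$ meeting both $I$ and $J$. By steps 1 and 2, it is at least $kb/24$.

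Now choose $I,J$ uniformly at random. A set of size $s$ meets both with probability at most
$$\frac{s(s-1)k^2}{N(N-1)}\le\Big(\frac{sk}N\Big)^2 .$$
With $t=k/N$, we obtain
$$\sum_sw_s\min\{1,s^2t^2\}\ge\frac{Nb\,t}{96}.\tag{2}$$

**4) All scales.** Let $t_i=2^i\lceil pN\rceil/N$ for those $i\ge0$ with $t_i\le1/2$. Each $k=Nt_i$ is admissible. Since $p\le t_0\le2p$, there are at least $\log_2(1/(4p))$ such indices. Summing geometric series gives
$$\sum_i\min\{1/t_i,\ s^2t_i\}\le\min\{2/t_0,\ 4s\}\le\frac4p\min\{1,ps\}.$$
Divide (2) by $t=t_i$ and sum over $i$ to obtain the lemma. $\square$

### Proof of the theorem

We use $A$ and $B$ on separated layers. If they are defined only there, extend them arbitrarily.

**1) A code.** Put $a=\lfloor\frac12\log_2m\rfloor$, $b=2^a$ and $n=40a$. For large $m$ there is a linear code $\mathcal C\subseteq\mathbb F_2^n$ of size $b$, with minimum distance at least $n/4$ and dual distance at least $n/1000$.

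To see this, take a uniformly random $a\times n$ generator matrix. By Hoeffding's inequality, some nonzero message has a codeword of weight below $n/4$ with probability at most $2^ae^{-n/8}$. Some nonzero vector of weight at most $n/1000$ lies in the dual with probability at most $2^{H(1/1000)n-a}\le2^{-a/2}$, where $H$ is the binary entropy. Both bounds tend to zero.

Embed $u\in\mathbb F_2^n$ as the unit vector
$$x(u)=\frac1{\sqrt2}\Big(1,\frac{(-1)^{u_1}}{\sqrt n},\dots,\frac{(-1)^{u_n}}{\sqrt n},0,\dots,0\Big)\in\mathbb R^d .$$
This is possible because $n+1\le21\log_2m$. Hamming distance at least $n/4$ becomes Euclidean distance at least $1/\sqrt2$. Flipping one bit moves $x(u)$ along a spherical arc of length at most $3/\sqrt n$.

**2) A random layer.** Write $m=Nb+r$ with $0\le r<b$. Then $N\ge\lfloor\sqrt m\rfloor$ and $Nb\ge m/2$. Let $\Omega=(\mathbb F_2^n/\mathcal C)\times[0,1]$ with the uniform law, so that a packet is a coset with a tie-breaking tag.

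The layer $X(\theta)$ consists of the embedded points of the $N$ cosets, together with $r$ fixed distinct codewords. Let $\mathcal G$ be the event that these $m$ points have pairwise Hamming distances at least $n/4$. Pairs within a coset, and pairs of fixed codewords, satisfy this automatically. Every other pair has a uniform difference when the cosets are written with uniform representatives. Hence
$$\Pr(\mathcal G^c)\le m^2e^{-n/8}\le1/m .$$

Fix the seed. Label the $h$-th point of coset $i$, in lexicographic order, by $(i,h)$, and label the fixed codewords by $\varnothing$. The list $A(X(\theta))$ then defines an assignment. If a point is repeated, give its slots from left to right first to the fixed copy, if there is one, and then to the packets in order of their tags. The assignment is symmetric because $A$ sees only a multiset.

**3) A small perturbation.** Let $1/N\le p\le1/4$. Obtain $\theta'$ by selecting each packet independently with probability $p$. For each selected packet, flip one uniformly random coordinate in all its points and resample its tag. Put $X=X(\theta)$ and $Y=X(\theta')$, indexed so that $x_i$ moves to $y_i$.

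The move applied to a selected packet is a self-adjoint Markov operator $T$ on $L^2(\Omega)$. It annihilates functions that have mean zero in the tag. On the character indexed by $y\in\mathcal C^\perp$ it has eigenvalue $1-2|y|/n$. Its spectrum on mean-zero functions therefore lies in $[-1,1-\gamma]$, with $\gamma=1/500$.

The corresponding spectrum of $(1-p)\mathrm{Id}+pT$ lies in $[0,1-\gamma p]$. Consequently,
$$\mathbb E\,\#\{j:o_j(\theta)\ne o_j(\theta')\}=\tfrac12\mathbb E|F(\theta)-F(\theta')|^2\ge\sum_sw_s\big(1-(1-\gamma p)^s\big)\ge\frac\gamma2\sum_sw_s\min\{1,ps\}.$$

On $\mathcal G$, consider the fraction of slots in which $A(X)$ and $A(Y)$ hold neurons of different indices. Set this fraction to zero off $\mathcal G$. Let $\Delta$ be its expectation over $\theta,\theta'$ and the seed.

On $\mathcal G$, a slot can change its label while keeping its index only if its neuron belongs to a selected packet. The expected fraction of such slots is at most $p$. Lemma B.1, applied for each seed, gives
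$$\Delta\ge\frac{\gamma}{1536}\,p\log_2\frac1{4p}-p-\frac1m .$$
Since $1/m\le p$, there is an absolute constant $p_0\in(0,1/4)$ such that
$$\Delta\ge c\,p\ln(1/p)\qquad(1/N\le p\le p_0).\tag{3}$$
Take $m_0$ large enough that $1/N\le p_0$.

**4) Subdividing the motion.** Let $\varepsilon$ be the supremum of $\mathbb E\operatorname{Far}(A(X'),B(Y'))$ over separated layers with $\delta(X',Y')\le\delta$.

Fix $\theta\in\mathcal G$ and $\theta'$. Move each $x_i$ to $y_i$ at constant speed along its arc, and let $R$ be the mean arc length. For large $m$, any two points on arcs of different indices are at distance at least $1/\sqrt2-6/\sqrt n\ge1/2$. In particular, all intermediate layers are separated.

Divide the motion into $\lfloor R/\delta\rfloor+1$ equal steps. Consecutive layers $X',X''$ satisfy $\delta(X',X'')\le\delta$. If a slot has different indices in $A(X')$ and $A(X'')$, then at least one of them differs from its index in $B(X'')$. The fraction of such slots is therefore at most
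$$\operatorname{Far}\big(A(X'),B(X'')\big)+\operatorname{Far}\big(A(X''),B(X'')\big),$$
whose expectation over the seed is at most $2\varepsilon$.

Sum over the steps and average over $\theta,\theta'$. We have $\mathbb ER\le3p/\sqrt n$ and $n\ge\ln m$. With $\tau=\delta\sqrt{\ln m}$, this gives
$$\Delta\le2\varepsilon\,(1+3p/\tau).$$

Choose $p$ to be the point of $[1/N,p_0]$ nearest to $\tau$, and compare with (3).

- If $\tau<1/N$, then $\varepsilon\ge c\tau\ln N\ge c'\tau\ln m$.
- If $1/N\le\tau\le p_0$, then $\varepsilon\ge c\tau\ln(1/\tau)$.
- If $\tau>p_0$, then $\varepsilon\ge c$.

In each case $\varepsilon\ge c\psi(\tau)$ for a suitable $c$. This proves (a).

For (b), define $\varepsilon$ using the constraint $\beta(X',Y')\le\beta$. Take $p=p_0$ and use $\lfloor3/\sqrt{n\beta}\rfloor+1$ steps. Each neuron moves at most $\sqrt\beta$ per step. The same argument gives $c\le2\varepsilon(1+3/\sqrt{\beta\ln m})$, as required. $\square$

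## C. Proofs of Proposition III.3 and Corollary III.7

*Proof of Proposition III.3.* Fix the seed and a slot. Let $E_i$ be the event that $A$ puts $x_i$ there, and $E_i'$ the event that $B$ puts $y_i$ there. Each has probability $1/m$ by exchangeability.

The two-function Gaussian hypercontractive inequality [19, Ch. 11] states that $\mathbb E\,\phi(g)\phi'(g')\le\|\phi\|_{1+\rho}\|\phi'\|_{1+\rho}$ for $\rho$-correlated standard Gaussian vectors $g,g'$. It gives $\Pr(E_i\cap E_i')\le m^{-2/(1+\rho)}$. Sum over $i$, and average over slots and seeds. $\square$

*Proof of Corollary III.7.* Fix the seed and take $b=1$, $N=m$. Let each $\theta_i$ be a uniform item from a fixed set of $m^3$ items, with a uniform tag in $[0,1]$. Use the given layout when the items are distinct, and order them by tag otherwise. This assignment is symmetric.

Resampling one uniformly chosen coordinate changes $\frac1m\sum_ssw_s$ owners in expectation. By Lemma B.1 with $p=\max\{r,1\}/m$, this is at least $\frac1{384}\log_2\frac1{4p}$.

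The $m+1$ sampled items fail to be distinct with probability at most $1/m$, which contributes at most $2$ to the expectation. Otherwise, each moved or inserted item accounts for at most two changed owners. Averaging over the seed proves the claim when $1/p$ exceeds a constant. In the remaining range, the inserted item alone gives the bound. $\square$

## D. Proofs of Theorems IV.2 and V.1

*Proof of Theorem IV.2.*

**1) Barriers and misalignment.** By convexity of the ReLU, the gap $\Gamma_\alpha=\alpha f_U+(1-\alpha)f_V-f_{U_\alpha}$ is nonnegative. Moreover,
$$\sqrt{2\pi}\;\mathbb E_z\Gamma_\alpha=\frac1m\sum_j\big(\alpha|u_j|+(1-\alpha)|v_j|-|\alpha u_j+(1-\alpha)v_j|\big),$$
and every summand is nonnegative. For unit vectors, $1-|\alpha u+(1-\alpha)v|^2=\alpha(1-\alpha)|u-v|^2$. So for lists of unit vectors,
$$\tfrac12\alpha(1-\alpha)\operatorname{Mis}(U,V)\le\sqrt{2\pi}\;\mathbb E_z\Gamma_\alpha\le\alpha(1-\alpha)\operatorname{Mis}(U,V).\tag{4}$$

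For a lossless method, $\mathcal L(U)=0$ and $\mathcal L(V)\le\delta(X,Y)$. Since $f_{U_\alpha}-f_X=(1-\alpha)(f_Y-f_X)-\Gamma_\alpha$, the triangle inequality gives
$$\mathbb E_z\Gamma_{1/2}-\delta(X,Y)\le B_{\rm loss}\le Z.\tag{5}$$

**2) Upper bound.** Consider the function
$$m\big(f_X(z)+f_X(-z)\big)=\sum_i|\langle x_i,z\rangle| .$$
Its hyperplanes of non-differentiability and its gradient jumps determine the pairs $\pm x_i$ with multiplicity. Positivity of the first coordinates then determines $X$. Thus $f_X\mapsto A^\star(X)$ is a lossless method. Apply Theorem III.4, (4) and (5).

**3) Lower bound.** Suppose $X$ is separated and $f_U=f_X$. The function in step 2 has $m$ distinct hyperplanes of non-differentiability, so $u_j=\pm x_{\pi(j)}$ for some permutation $\pi$. Comparing odd parts gives $\sum_ju_j=\sum_ix_i$, and the first coordinate of this identity excludes every minus sign.

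A lossless method therefore restricts to a pair of anchored rules on separated layers. Apply Theorem III.5(a) with $\delta'=\min\{\delta,1/\sqrt{\ln m}\}$, noting that $\psi(\delta'\sqrt{\ln m})=\psi(\delta\sqrt{\ln m})$. By (4), some pair of teachers with $\delta(X,Y)\le\delta'$ has
$$\mathbb E\,\mathbb E_z\Gamma_{1/2}\ge c\,\psi\big(\delta\sqrt{\ln m}\big).$$
This proves the bound for $Z$. Since $\delta'\le\psi(\delta\sqrt{\ln m})/\sqrt{\ln m}$, inequality (5) proves it for $B_{\rm loss}$ when $m$ is large.

**4) Approximate recovery.** If the rows are within $1/16$ of the teacher's neurons, rounding them defines anchored rules on separated layers. A slot counted by $\operatorname{Far}$ for the rounded lists holds two rows of norm at least $15/16$ whose directions are at distance at least $1/4$. At $\alpha=1/2$, its summand in step 1 is bounded below by an absolute constant. All other summands are nonnegative, so $Z\ge c\operatorname{Far}$, and Theorem III.5(a) applies. $\square$

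*Proof of Theorem V.1.* We propagate the error through the layers, as in [7]. Let $\|\cdot\|$ denote the root mean square over neurons and over $\mu$. Let $\hat h^\ell$ be the fused preactivations, and put
$$E_\ell=\Big\|\hat h^\ell-\sum_k\lambda_kh_k^\ell\Big\| .$$
The first layer is affine in its parameters, so $E_1=0$. For later layers the biases cancel, and
$$\hat h^{\ell+1}-\sum_k\lambda_kh_k^{\ell+1}=\sum_k\lambda_kW_k^{\ell+1}\big(\sigma(\hat h^\ell)-\sigma(h_k^\ell)\big).$$
Hence
$$E_{\ell+1}\le\Lambda\Big(E_\ell+\sum_{k,k'}\lambda_k\lambda_{k'}\|h_k^\ell-h_{k'}^\ell\|\Big).$$
After reordering, $\|h_k^\ell-h_{k'}^\ell\|^2=\operatorname{Mis}\big(A^\star(X_k^\ell),A^\star(X_{k'}^\ell)\big)$. Theorem III.4 and Jensen's inequality bound the expectation of each such distance by $C\sqrt{\psi(\delta\sqrt{\ln m})}$. Iterating over $\ell=1,\dots,L$ completes the proof. $\square$
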